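# Optimal Convergence Rates for Distributed Allocation of Exosystem-Generated Resources With Delayed or Sampled Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how fast continuous-time agents can converge to an optimal allocation when the disturbances generated by a neutrally stable linear exosystem are also the resources to be allocated. The costs are strongly convex with Lipschitz gradients, and the digraph is strongly connected and weight-balanced. We consider all deterministic algorithms that measure gradients along finitely many paths of bounded average speed and whose communication is delayed or has bounded average frequency. Measurements are exact, and memory and message size are unrestricted. We prove that exponential convergence is possible if and only if the closure of the total resource trajectory has dimension $q\le1$. If $q\ge2$, a distributed algorithm converges at the rate $t^{-1/(q-1)}$, and no superpolynomial rate is attainable, even for smooth costs. With $n\ge2$ resources and $k\ge2$ independent frequencies, the optimal order is $t^{-1/(\min\{n,k\}-1)}$ for almost all frequencies and amplitudes. When $q=k\ge2$, the optimal exponent is the uniform Diophantine exponent of the frequencies.

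**Index Terms**—Distributed optimization, resource allocation, disturbance rejection, internal model, lower bounds.

## I. INTRODUCTION

Resource allocation is a basic cooperative task in power and communication networks. For a constant resource, it can be solved by weighted gradient iterations [1], and by Laplacian gradient dynamics on weight-balanced digraphs [2].

Physical agents are also exposed to disturbances. Li, Deng and Nian [3] proposed an internal model algorithm for exponential convergence under disturbances generated by an exosystem. Their formulation uses one symbol, $d_i$, for the disturbance of agent $i$ and for its local resource, while their analysis concerns a constant optimum. The identification is natural when an uncontrolled inflow is itself the quantity to be shared. Taken literally, however, it makes the optimum a nonlinear function of a quasi-periodic signal, in general with infinitely many harmonics.

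Several methods track a moving optimum exactly. The algorithms of [4] do so on undirected graphs using Hessians, signum functions and instantaneous continuous communication. Internal model conditions are given in [5] for flow networks and in [6] for centralized optimization. The distributed internal model algorithm of [7] is exact for quadratic costs, and exact convergence for nonquadratic costs is left there for future work. On the negative side, [8] bounds the exponential rate of minimal-order algorithms, and [9] shows that smooth finite-dimensional regulators cannot in general be exact under unstructured perturbations. These bounds do not apply to algorithms with unlimited memory. For periodic signals, an infinite-dimensional internal model can indeed restore exactness [10].

Our aim is to find which convergence rates are possible when information does not circulate instantaneously. We consider deterministic algorithms that measure gradients along finitely many paths of bounded average speed, with delayed or bounded-frequency communication. Let $q$ be the dimension of the closure of the total resource trajectory. The contributions are as follows. (i) We give two distributed algorithms that use only gradients and converge exactly for all strongly convex costs with Lipschitz gradients, under any known delay bound. (ii) We prove that exponential convergence is possible exactly when $q\le1$, and that otherwise only polynomial rates are attainable. (iii) We find the optimal rate for almost all exosystems, and all attainable power rates whenever $q$ equals the number of independent frequencies. For example, a scalar resource always admits exponential convergence, whereas the optimal rate for the resource $(\cos t,\cos\sqrt2\,t)$ is exactly $1/t$.

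Section II contains the preliminaries and the formulation. Section III presents the algorithms, their analysis and the lower bounds, which are combined in Theorem 3. Section IV concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathbb T^k=\mathbb R^k/2\pi\mathbb Z^k$, and $\Sigma x=\sum_i x_i$ for $x=\mathrm{col}(x_1,\dots,x_N)$. A set is $\varepsilon$-separated if its points are at mutual distance at least $\varepsilon$, and $\mathrm{pack}_\varepsilon(Y)$ is the largest size of an $\varepsilon$-separated subset of $Y$. We write $a\lesssim b$ for $a=O(b)$, with a constant independent of time and of the scales involved, and $a\asymp b$ if $a\lesssim b\lesssim a$.

## II. PRELIMINARIES AND FORMULATION

### A. Graph Theory and Convex Analysis

There are $N\ge2$ agents on a strongly connected, weight-balanced digraph with weights $a_{ij}$, Laplacian $L$ and largest weighted degree $\Delta$. Let $\hat\lambda_2\in(0,4\Delta]$ be the second smallest eigenvalue of $L+L^T$. Put $\mathbf L=L\otimes I_n$, and let $\Pi$ be the orthogonal projection onto $\{g:\Sigma g=0\}$. Weight balance gives $\Sigma\mathbf Lg=0$ and $g^T\mathbf Lg=\frac12\sum_{i,j}a_{ij}\|g_i-g_j\|^2$. Consequently,

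$$g^T\mathbf Lg\ge\tfrac12\hat\lambda_2\|\Pi g\|^2,\qquad \|\mathbf Lg\|^2\le2\Delta\,g^T\mathbf Lg, \tag{1}$$

where the second bound follows from the Cauchy–Schwarz inequality. Constants $0<\mu<\theta$ are fixed throughout.

**Assumption 1.** Each local cost $f_i:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex and has a $\theta$-Lipschitz gradient.

Let $f(x)=\sum_if_i(x_i)$, and let $X(z)$ minimize $f$ subject to $\Sigma x=z$. It is the unique feasible point at which all the local gradients are equal. Their common value is denoted by $\lambda(z)$.

### B. Problem Formulation

As in [3], agent $i$ obeys

$$\dot x_i=u_i+d_i,\qquad \dot w_i=Sw_i,\qquad d_i=Cw_i, \tag{2}$$

where $S\in\mathbb R^{p\times p}$ has simple eigenvalues on the imaginary axis. Without loss of generality, $(C,S)$ is observable and $S$ is skew-symmetric. Agent $i$ measures $x_i$ but need not measure $d_i$. Put $w=\sum_iw_i$ and $D=Cw$. The optimal allocation and the error are

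$$x^*(t)=X(D(t)),\qquad e(t)=\|x(t)-x^*(t)\|.$$

We define algorithms generously, which strengthens the lower bounds. Each agent has a fixed number $P$ of *probes*. These are moving points at which it observes $f_i$ and $\nabla f_i$. Time is divided into *rounds*. At the start of a round, the record of all earlier measurements becomes known to every agent. Agent $i$ then executes a *plan*, determined by that record and by $f_i$. The plan consists of continuous paths for $x_i$ and for the probes, together with a later alarm time, possibly infinite. Probes may start anywhere in each round. The round ends at the first alarm.

A plan may react instantly to the agent's own measurements, but it must be *causal*. This means that if $f_i$ is replaced by a cost with the same values and gradients at all points that the plan probes before time $t$, then the paths and the alarm decision up to and including time $t$ are unchanged. The rules may depend arbitrarily on the graph, the initial states and the entire resource trajectories.

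The *effort* $E(t)$ is the number of rounds begun by time $t$ plus the total length travelled by the probes within those rounds up to time $t$. It is infinite if the rounds accumulate.

**Definition 1.** For given resources, a positive nonincreasing function $r$ is an *attainable rate* if some algorithm satisfies $E(t)=O(t)$ and $e(t)=O(r(t))$ for every $f$ satisfying Assumption 1. The constants may depend on $f$.

An algorithm whose links have delay at least $\tau_0>0$ fits this model with rounds of length $\tau_0$. Periodic communication also fits, as does event-triggered communication with a positive minimum inter-event time: each transmission ends a round. In all these cases $E(t)=O(t)$ if the points where gradients are evaluated have bounded speed.

### C. The Resource Trajectory

Let $\Omega=(\Omega_1,\dots,\Omega_k)$ be a basis of the additive group generated by the frequencies present in $w$. Then $w(t)=\iota(\Omega t)$ for a trigonometric polynomial embedding $\iota$ of $\mathbb T^k$. Write

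$$\xi(t):=D(t)/N=\Phi(\Omega t),\qquad\Phi=C\iota/N.$$

By observability, every frequency of $w$ occurs in $D$, so the frequency vectors of $\Phi$ span $\mathbb R^k$. The closure of the trajectory of $\xi$ is the compact semialgebraic set $\Phi(\mathbb T^k)$. Its dimension is

$$q=\max\operatorname{rank}d\Phi\le\min\{n,k\}.$$

We use two standard facts. First, $\mathrm{pack}_\varepsilon(\Phi(\mathbb T^k))\lesssim\varepsilon^{-q}$ for $\varepsilon\le1$ [11]. Second, by Weyl's equidistribution theorem, for each nonempty open $U\subset\mathbb T^k$ the set $\{t\in[T,3T/2]:\Omega t\in U\}$ has measure $\gtrsim T$ for large $T$.

For $k\ge2$, define the recurrence function

$$\rho(T)=\min_{1\le h\le T}\|w(h)-w(0)\|>0.$$

Dirichlet's theorem gives $\rho(T)\lesssim T^{-1/(k-1)}$. The frequencies are *nonsingular* if $\limsup T^{1/(k-1)}\rho(T)>0$. This holds for almost every $\Omega$ by a theorem of Khintchine [12, Ch. V]. We also have

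$$\|w(s)-w(t)\|\gtrsim\min\{|s-t|,\rho(T)\}\quad\text{for }|s-t|\le T, \tag{3}$$

$$\limsup_{T\to\infty}T\rho(T)>0. \tag{4}$$

Inequality (3) holds because $e^{St}$ is orthogonal and $w$ is nonperiodic with nonzero speed. For (4), a small value of $\rho(T)$ yields an integer $0<|j|\lesssim T$ with $\mathrm{dist}(j\Omega_2/\Omega_1,\mathbb Z)\lesssim\rho(T)$. If $Q$ is a continued fraction denominator of $\Omega_2/\Omega_1$, this distance is at least $1/(2Q)$ for $0<|j|<Q$. Taking $T$ to be a small fixed multiple of $Q$ proves (4). In particular, the frequencies are always nonsingular when $k=2$.

## III. MAIN RESULT

The algorithms are given in Subsection III-A and analyzed in Subsection III-B. Subsection III-C proves the lower bounds, and Subsection III-D identifies the optimal rates.

### A. Distributed Algorithm Design

We begin with a lemma on the gradient step of [1], [2]. Define

$$G(x)=x-\alpha\mathbf L\nabla f(x),\quad \alpha=\frac1{2\theta\Delta},\qquad W(x)=\big(f(x)-f(X(\Sigma x))\big)^{1/2}.$$

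**Lemma 1.** Under Assumption 1, the maps $X$ and $W$ are globally Lipschitz, and $W(x)\asymp\|x-X(\Sigma x)\|$. Moreover, $\Sigma G(x)=\Sigma x$ and

$$W(G(x))\le\gamma W(x),\qquad\gamma=(1-\alpha\mu\hat\lambda_2/2)^{1/2}\in(0,1).$$

*Proof:* For $x=X(z)$ and $x'=X(z')$,

$$\mu\|x-x'\|^2\le(\lambda(z)-\lambda(z'))^T(z-z')\le\theta\|x-x'\|\|z-z'\|.$$

Thus $X$ and $\lambda$ are Lipschitz. The convex function $f\circ X$ has the continuous subgradient $\lambda$, which is therefore its gradient.

For arbitrary $x$, the vector $\nabla f(X(\Sigma x))$ is orthogonal to $x-X(\Sigma x)$. Hence $W(x)^2$ lies between $\mu/2$ and $\theta/2$ times $\|x-X(\Sigma x)\|^2$. Also $\nabla(W^2)=\nabla f(x)-\nabla f(X(\Sigma x))$ has norm $O(W)$, so $W$ is Lipschitz.

Let $g=\nabla f(x)$. Strong convexity on the feasible affine space gives $W(x)^2\le\|\Pi g\|^2/(2\mu)$. By (1),

$$f(G(x))\le f(x)-\alpha(1-\alpha\theta\Delta)g^T\mathbf Lg\le f(x)-\tfrac12\alpha\mu\hat\lambda_2W(x)^2.$$

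Since $G$ preserves $\Sigma x$, the lemma follows. ∎

In both algorithms the agents share a clock and know $S$, $C$, $N$, $\alpha$, $\gamma$ and a delay bound $\tau\ge1$. A gradient measured at time $t$ must be available to the out-neighbors at time $t+\tau$. It can be sent as part of a continuous signal or in a periodic batch.

Each agent applies $u_i=0$ on $[0,1]$. By observability, the signal $x_i(t)-x_i(0)=\int_0^tCe^{Ss}w_i(0)\,ds$ determines $w_i(0)$. From then on, the agent can predict $d_i$, cancel it, and assign $\dot x_i$ freely.

**Algorithm 1.** The agents solve the problem in advance on successively finer nets, as in nested iteration for multigrid methods [13]. They first forward the vectors $w_i(0)$ through the network once, so that all know $D(\cdot)$. Fix an integer $K$ with $\gamma^K\le1/4$.

For each large power of two $T$, the following computation starts at time $T/2$. By a common rule, the agents choose maximal $2^{-j}$-separated subsets $Z_j$ of $D([T-1,2T])$, for $j\ge0$. For $z\in Z_j$, agent $i$ stores an entry $x_i^j(z)$, initialized by

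$$x_i^0(z)=\frac zN,\qquad x_i^j(z)=x_i^{j-1}(z')+\frac{z-z'}N, \tag{5}$$

where $z'$ is a nearest point of $Z_{j-1}$. Level $j$ consists of $K$ *sweeps*, each of which replaces every $x^j(z)$ by $G(x^j(z))$.

A sweep needs one probe per agent. Since $D([T-1,2T])$ is connected, so is the graph joining points of $Z_j$ at distance at most $2^{1-j}$. Traversing a spanning tree visits $Z_j$ in fewer than $2|Z_j|$ steps. Each probe takes one time unit to reach its first entry, and then follows the entries along this walk, taking time $2^{-j}$ per step. Including the wait for messages, a sweep fits into time

$$\ell_j=2^{1-j}|Z_j|+\tau+1.$$

The computation stops at the largest level $J=J(T)$ with $K\sum_{j\le J}\ell_j\le T/4$.

For grid times $t\in2^{-J}\mathbb Z\cap[T-1,2T]$, let $z_t\in Z_J$ be nearest to $D(t)$. Agent $i$ interpolates the values $x_i^J(z_t)-z_t/N$ linearly in time and adds $D(t)/N$. It follows the resulting reference on $[T,2T-1]$. On $[2T-1,2T]$ it blends this reference linearly into the one computed for $2T$.

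**Algorithm 2.** This algorithm measures and transmits only $g_i(t)=\nabla f_i(x_i(t))$, and no agent needs to know $D$. It is a repetitive controller [14] whose lag runs through near-periods of the exosystem. It applies in either of two cases:

- (a) $\min_{1\le h\le T}\|e^{Sh}-I\|\lesssim T^{-\beta}$ for some $\beta>0$. Put $r(t)=t^{-\beta}$.
- (b) $e^{St}$ is periodic. Put $r(t)=e^{-at}$ with $a>0$ small.

By Dirichlet's theorem, every $S$ in (2) satisfies (a) for some $\beta$. Choose $t_0$ and a piecewise constant lag $h(s)$ such that, for $s\ge t_0$,

$$\tau\le h(s)\le s-2,\quad\|e^{Sh(s)}-I\|\lesssim r(s),\quad r(s-h(s))\le\gamma^{-1/2}r(s+1). \tag{6}$$

In case (a), take $\lceil\tau\rceil$ times a minimizer of $\|e^{Sh}-I\|$ over $[1,\varepsilon\lfloor s\rfloor]$, with $\varepsilon$ small. In case (b), take a fixed multiple of the period.

Agent $i$ steers $x_i$ to $d_i$ by time $2$. Afterwards it applies $u_i=\dot d_i+\dot y_i-d_i$, so that $x_i=d_i+y_i$, where

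$$y_i(t)=\frac1{r(t)}\int_{t-r(t)}^tv_i(s)\,ds,\qquad v_i(s)=\Big[y_i-\alpha\sum_ja_{ij}(g_i-g_j)\Big](s-h(s)) \tag{7}$$

for $s\ge t_0$, and $v_i(s)=0$ for $s<t_0$.

### B. Convergence Analysis

**Theorem 1.** Under Assumption 1, Algorithm 1 has bounded inputs and probe speeds, and $\Sigma x(t)=D(t)$ after a finite time. Its error satisfies the following bounds.

1. If $q\le1$, then $e(t)\lesssim e^{-at}$, with $a>0$ independent of $f$.
2. If $q\ge2$, then $e(t)\lesssim t^{-1/(q-1)}$.
3. If $k\ge2$ and $\rho(T)\lesssim T^{-\beta}$ with $\beta>0$, then $e(t)\lesssim t^{-\beta}$.

*Proof:* Both (5) and $G$ maintain $\Sigma x^j(z)=z$. Let $B$ bound the Lipschitz constant of $W$ and the initial values of $W$ at level $0$. It can be chosen independently of $T$.

Suppose that $W\le B2^{1-j}$ at the end of level $j-1$. Then (5) gives $W\le4B2^{-j}$ at the start of level $j$, and $K$ sweeps reduce this to $B2^{-j}$. By induction and Lemma 1, throughout level $j$,

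$$\|x^j(z)-X(z)\|\lesssim2^{-j}.$$

Since $X$ is Lipschitz, consecutive entries of a sweep differ by $O(2^{-j})$, so the probes have bounded speed. For the same reason, the reference has bounded speed and error $O(2^{-J})$. It is feasible, and blending preserves feasibility and bounded speed. Thus $e(t)\lesssim2^{-J(T)}+2^{-J(2T)}$ on $[T,2T]$.

Maximality of $J$ gives $T\lesssim\sum_{j\le J+1}\ell_j$. If $q\le1$, then $\ell_j\lesssim1$, so $J\gtrsim T$. If $q\ge2$, then $\ell_j\lesssim2^{j(q-1)}$, so $2^{-J}\lesssim T^{-1/(q-1)}$.

For the last claim, put $\varepsilon=2^{-j}$, let $H\ge1$, and let $h\in[1,H]$ attain $\rho(H)$. Cut $[T-1,2T]$ into $O(1+T\rho(H)/(h\varepsilon))$ blocks of length at most $h\lceil\varepsilon/\rho(H)\rceil$. Since $\|w(s+h)-w(s)\|=\rho(H)$ for all $s$, the trajectory of $w$ in each block stays within $\varepsilon$ of its initial arc of duration $h$. Each block therefore contributes $O(h/\varepsilon)$ points to $Z_j$, and

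$$\ell_j\lesssim H+2^jT\rho(H).$$

Take $H=(2^jT)^{1/(1+\beta)}$ and sum over $j\le J+1$. This gives $T\lesssim(2^JT)^{1/(1+\beta)}$, that is, $2^{-J}\lesssim T^{-\beta}$. ∎

**Theorem 2.** Under Assumption 1, in cases (a) and (b), Algorithm 2 has bounded inputs, $\Sigma x(t)=D(t)$ for $t\ge2$, and $e(t)\lesssim r(t)$.

*Proof:* Equation (7) defines the solution successively on intervals of length $\tau$. Weight balance gives $\Sigma y=\Sigma v=0$.

Let $t\ge t_0+1$, $s\in[t-r(t),t]$ and $s'=s-h(s)$. Then

$$d(t)+v(s)=G(x(s'))+d(t)-d(s').$$

By (6), $r(s)\le r(s')\le\gamma^{-1/2}r(t)$ and $\|d(t)-d(s')\|\lesssim r(t)$. If $W(x(\cdot))\le Br(\cdot)$ on $[2,t-\tau]$, Lemma 1 yields

$$W(d(t)+v(s))\le(\gamma^{1/2}B+c)\,r(t)\le Br(t), \tag{8}$$

where $c$ is independent of $B$ and $B$ is large. The function $W^2$ is convex on $\{x:\Sigma x=D(t)\}$, so averaging over $s$ gives $W(x(t))\le Br(t)$. Enlarge $B$ so that this also holds on $[2,t_0+1]$. By induction it holds for all $t\ge2$.

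Finally, almost everywhere,

$$\dot y=\frac{v(t)-y(t)-(1-\dot r(t))\big(v(t-r(t))-y(t)\big)}{r(t)}.$$

By (8), each of $v(t)$, $v(t-r(t))$ and $y(t)$ is within $O(r(t))$ of $x^*(t)-d(t)$. Hence $\dot y$ and $u$ are bounded. ∎

### C. Lower Bounds

An algorithm can predict the resource and send its probes ahead, so it is not enough to hide a perturbation where the state has never been. We instead make agents 1 and 2 alternately control the location of the optimum at finer and finer scales. This adapts pointer chasing from communication complexity [15].

Put $\nu=(\mu+\theta)/2$. For $0<\eta\le1$ and $T\ge1$, an *$(\eta,T,\delta)$-family* consists of $M\ge\eta T/\delta$ points $\xi(t)$ that are $\delta$-separated, each with $t\in[T,2T]$ and $\|\dot\xi(t)\|\ge\eta$. Its *cells* are the closed balls of radius $\delta/4$ about these points.

**Lemma 2.** Let $n\ge2$. Fix an algorithm, $\eta\in(0,1]$, $V\ge1$ and an integer $\kappa\ge0$. There are $c,\delta_0>0$ and $\zeta\ge1$, with $\zeta=1$ if $\kappa=0$, for which the following holds.

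Take an $(\eta,T,\delta)$-family with $\delta\le\delta_0$. Let $f^0$ satisfy Assumption 1, with every $f_i^0$ equal to $\frac\nu2\|\cdot\|^2$ on the cells. Then there is an $f$ satisfying Assumption 1 such that:

- each $f_i-f_i^0$ is $C^\infty$, is supported in the interiors of the cells, and has $C^{\kappa+1}$ norm $O(\delta)$;
- either $E(3T)>VT$, or $e(t)\ge c\delta^\zeta$ at some $t\in[T,3T]$ at which all $x_i^*(t)$ lie in one cell.

*Proof:* *Step 1: random costs.* Put $A=(NP+1)V/\eta$ and $J=\lceil8A\rceil$. For a small constant $\sigma\le1/12$, define $R_1=\delta/4$ and, for $1\le j\le J$,

$$s_j=\sigma R_j^{1+\kappa},\qquad K_j=\Big\lceil\frac{48J^2AN\delta}{s_j}\Big\rceil,\qquad R_{j+1}=\frac{s_j}{3NK_j}. \tag{9}$$

Then $R_{j+1}\asymp s_j^2/\delta$. Hence $R_{J+1}\ge c\delta^\zeta$ for suitable $c$ and $\zeta$, with $\zeta=1$ if $\kappa=0$.

Perform the following construction independently in every cell. Let $\xi(t_1)$ be its center, and let $v$ be a unit vector orthogonal to $\dot\xi(t_1)$. Choose all $a_j,b_j$ independently and uniformly from $\{1/K_j,2/K_j,\dots,1\}$. Let $i_j=1$ for odd $j$ and $i_j=2$ for even $j$. For $j\le J+1$ and every agent $i$, define

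$$t_j=t_1+\sum_{l<j}\frac{s_lb_l}{\|\dot\xi(t_1)\|},\qquad c_j^i=\xi(t_j)+\sum_{l<j}s_la_l\Big(\frac1N-\mathbf 1_{\{i=i_l\}}\Big)v.$$

Since $\ddot\xi$ is bounded, for small $\delta_0$ we have $t_{J+1}\le t_1+1$ and $\|\dot\xi-\dot\xi(t_1)\|\le\eta/2$ on $[t_1,t_{J+1}]$. Thus $\|c_{j+1}^i-c_j^i\|\le3s_j\le R_j/4$, and the closed balls satisfy

$$B(c_{j+1}^i,R_{j+1})\subset B(c_j^i,R_j/2). \tag{10}$$

Write $O_j=B(c_j^{i_j},R_j)$. Let $\chi$ be smooth, equal to $1$ on $B(0,1/2)$, and supported in the open unit ball. For $j=1,\dots,J$, add to the cost of agent $i_j$ the bump

$$\psi_j(y)=\nu s_ja_j\,v^T(y-c_j^{i_j})\,\chi\big((y-c_j^{i_j})/R_j\big).$$

Its derivatives of order $l$ are $O(\sigma R_j^{2+\kappa-l})$, which gives the $C^{\kappa+1}$ bound. By (10), each bump lies where the earlier bumps of the same agent are affine, so their Hessians do not add. A small $\sigma$ therefore ensures Assumption 1.

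By (10), for every $i$,

$$\nabla f_i(c_{J+1}^i)=\nu\Big(\xi(t_{J+1})+\frac1N\sum_{l\le J}s_la_lv\Big),\qquad\sum_ic_{J+1}^i=D(t_{J+1}).$$

Consequently,

$$x_i^*(t_{J+1})=c_{J+1}^i. \tag{11}$$

Call the cell *solved* if $e(t_{J+1})<R_{J+1}$. Suppose, for a contradiction, that in every outcome $E(3T)\le VT$ and every cell is solved.

*Step 2: half of the cells receive little attention.* Let $Y$ be the set probed by all agents up to time $3T$. It is a union of at most $NPVT$ curves of total length at most $VT$. A curve of length $l$ contains at most $1+l/\varepsilon$ points that are $\varepsilon$-separated. Hence

$$\mathrm{pack}_\varepsilon(Y)\le AM\delta/\varepsilon\qquad(\varepsilon\le1).$$

Distinct cells are at least $\delta/2$ apart. The same count therefore bounds by $2AM$ the number of pairs consisting of a round and a cell probed in that round.

Call a cell *light* if, up to time $3T$, it is probed in fewer than $J$ rounds and

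$$\mathrm{pack}_{R_j}(Y\cap\text{cell})\le4JA\delta/R_j\qquad(2\le j\le J). \tag{12}$$

At most $M/4$ cells violate the first condition. For each $j$, at most $M/(4J)$ cells violate (12). Thus at least $M/2$ cells are light in every outcome.

*Step 3: in a light cell, each level is likely to need a new round.* Fix a cell and condition on the choices in all other cells. Order moments first by round and then by time. Let $n_j$ be the first round in which agent $i_j$ probes $O_j$ by time $3T$, with $n_j=\infty$ if there is none. For $j<J$, let $F_j$ be the event that the cell is light, $n_{j+1}<\infty$ and $n_{j+1}\le n_j$. We claim that

$$\Pr(F_j)\le1/(4J). \tag{13}$$

Condition also on $(a_l,b_l)$ for $l<j$. This fixes $O_j$. It also fixes the *reference run*, obtained by deleting $\psi_j,\dots,\psi_J$ in this cell. Define a probe history $\mathcal H$ for agent $i_{j+1}$ as follows. It follows the reference run until agent $i_j$ first probes $O_j$. It then continues the current plan of agent $i_{j+1}$ until that agent's own alarm, ignoring all other alarms. If $O_j$ is never probed by agent $i_j$, it follows the whole reference run. The history $\mathcal H$ does not depend on $(a_l,b_l)$ for $l\ge j$.

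By (10), the true and reference costs differ only inside $O_j$ for agent $i_j$ and inside $O_{j+1}$ for agent $i_{j+1}$. By causality, the runs agree until one of these agents first reaches its ball. On $F_j$, either agent $i_{j+1}$ arrives no later than agent $i_j$, or both arrive in the same round. In the latter case, its plan for that round starts from the same record in both runs. In either case, its true history up to its first visit to $O_{j+1}$ is an initial segment of $\mathcal H$.

For each initial segment of $\mathcal H$, consider the set of points that it probes in the cell. Let $H$ be the union of those sets whose $R_{j+1}$-packing number is at most $4JA\delta/R_{j+1}$. The sets are nested, so $H$ obeys the same bound. On $F_j$, the fixed set $H$ meets $O_{j+1}$, by (12).

The $K_j^2$ equally likely centers of $O_{j+1}$ are $3R_{j+1}$-separated. Indeed, changing $b_j$ moves the center by at least $s_j/(2K_j)$ in the direction of $\dot\xi(t_1)$, and changing only $a_j$ moves it by at least $s_j/(NK_j)$. Points in different candidate balls are therefore at least $R_{j+1}$ apart. It follows from (9) that

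$$\Pr(F_j)\le\frac{4JA\delta}{R_{j+1}K_j^2}=\frac{12JAN\delta}{s_jK_j}\le\frac1{4J}.$$

*Step 4: the last level remains unknown.* Suppose the cell is light and no $F_j$ occurs. If $n_J<\infty$, then $n_1<\dots<n_J$, which contradicts lightness. Hence $n_J=\infty$, and up to time $3T$ the run coincides with the run without $\psi_J$.

That run does not depend on $a_J$. Given all other choices, $t_{J+1}$ is fixed, and the $K_J$ possible optimizers (11) are at least $s_J/(2K_J)>2R_{J+1}$ apart. Its output is thus within $R_{J+1}$ of the optimizer with probability at most $1/K_J\le1/(4J)$.

Together with (13), this shows that each cell is both light and solved with probability at most $1/4$. Yet at least half of the cells are light and solved in every outcome. This contradiction proves the lemma. ∎

Next, a resisting oracle argument in the manner of [16] turns Lemma 2 into a single cost on which the algorithm fails infinitely often.

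**Lemma 3.** Let $n\ge2$ and let $D$ be nonconstant. Suppose there are a nonempty open $U\subset\mathbb T^k$ and a sequence of pairs $(T,\delta)$, with $T\to\infty$ and $\delta\to0$, along which

$$\mathrm{meas}\big\{(s,t)\in[T,\tfrac32T]^2:\ \Omega s,\Omega t\in U,\ \|\xi(s)-\xi(t)\|\le2\delta\big\}\lesssim T\delta. \tag{14}$$

If $\delta/r(T)\to\infty$, then $r$ is not attainable. If $\delta^\zeta/r(T)\to\infty$ for every $\zeta\ge1$, then $r$ is not attainable even when the costs are restricted to be $C^\infty$.

*Proof:* By analyticity, $U$ contains a short flow segment on which $\partial_\Omega\Phi\ne0$ and $\Phi$ is injective. Along it we can choose nonempty open sets $U_l\subset U$, for $l\ge1$, with two properties. First, $\|\partial_\Omega\Phi\|$ is bounded away from zero on each $U_l$. Second, the closures of the sets $\Phi(U_l)$ lie in pairwise disjoint open balls $\mathcal B_l$.

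Fix $l$ and put $I=\{t\in[T,3T/2]:\Omega t\in U_l\}$. Take a maximal $\delta$-separated subset of $\xi(I)$, of size $M$, and partition $I$ according to the nearest point of this subset. Equidistribution, the Cauchy–Schwarz inequality and (14) give

$$T^2\lesssim\mathrm{meas}(I)^2\lesssim MT\delta.$$

Thus, for some $\eta_l>0$, every sufficiently late pair has an $(\eta_l,T,\delta)$-family whose cells lie in $\mathcal B_l$.

Suppose an algorithm attains $r$. Start with $f_i^0=\frac\nu2\|\cdot\|^2$ and $T_0=1$. Given $f^{l-1}$ and $T_{l-1}$, the set probed under $f^{l-1}$ up to $T_{l-1}$ consists of finitely many curves of finite length. It therefore meets only $O(1/\delta)$ cells. For a late pair, discarding these cells leaves an $(\eta_l/2,T,\delta)$-family.

Apply Lemma 2 to this family and to $f^{l-1}$, with $V=l$. Use $\kappa=0$ for the first assertion and $\kappa=l$ for the second. Choose the pair so late that $T>T_{l-1}$, that $c\delta^\zeta\ge l\,r(T)$, and that the perturbation has $C^{\kappa+1}$ norm at most $2^{-l}$. Call the resulting cost $f^l$, and put $T_l=3T$.

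The limit $f$ of these costs satisfies Assumption 1, and is $C^\infty$ in the second case. All perturbations after stage $l$ vanish, with their gradients, on the points probed up to $T_l$ and on $\mathcal B_l$. So $f$ and $f^l$ produce the same run up to $T_l$, and the same optimizer at the time supplied by Lemma 2. Under $f$, for every $l$, either $E(T_l)>lT_l/3$ or $e(t)\ge l\,r(t)$ for some $t\ge T_l/3$. This contradicts Definition 1. ∎

To verify (14) for every exosystem with $q\ge2$, we must exclude that nearby flow lines on the torus trace the same resource curve. The next proof is a degree count of the kind used for commuting operators [17].

**Lemma 4.** If $q\ge2$ and $v\in\mathbb R^k\setminus\mathbb R\Omega$, then $\partial_v\Phi\wedge\partial_\Omega\Phi$ is not identically zero.

*Proof:* Suppose it is. Choose a real linear combination $F$ of the components of $\Phi$ that contains every frequency of $\Phi$. The trigonometric polynomials $Q$ satisfying

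$$\partial_vF\,\partial_\Omega Q-\partial_\Omega F\,\partial_vQ=0 \tag{15}$$

form a complex algebra $\mathcal A$ that contains all components of $\Phi$.

Restrict to the plane spanned by $v$ and $\Omega$. This restriction is injective, since the line $\mathbb R\Omega$ is dense in the torus. The frequencies of the restricted $F$ form a symmetric set spanning $\mathbb R^2$. Choosing an edge of its convex hull, we obtain linear coordinates $(s,t)$ in which

$$F=e^{\mathrm is}\phi(t)+\text{terms of lower frequency in }s,$$

where $\phi$ is an exponential sum with at least two frequencies. By Hadamard's factorization theorem, $\phi$ has a complex zero, say of order $l\ge1$.

Write a nonzero $Q\in\mathcal A$ as $e^{\mathrm ias}g(t)$ plus terms of lower frequency in $s$, with $g\ne0$, and call $a$ its degree. The leading term of (15) gives $\phi g'=a\phi'g$. Hence $a$ determines $g$ up to a scalar. Taking residues of $g'/g$ at the zero of $\phi$ shows that $al$ is a nonnegative integer. The elements of $\mathcal A$ of degree at most $b$ therefore span a space of dimension at most $lb+1$.

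Since $q\ge2$, two components of $\Phi$ have independent differentials somewhere, and so are algebraically independent. For an integer $b$, their monomials of total degree at most $b$ give $(b+1)(b+2)/2$ linearly independent elements of that space. This is impossible for large $b$. ∎

**Lemma 5.** Condition (14) holds for some nonempty open $U$ in each of the following cases.

1. $q=k\ge2$, with $\delta=c\rho(T)$ for a small $c>0$ and all large $T$.
2. $q\ge2$, with $\delta=T^{-m-1}$ for some integer $m\ge1$, along a sequence $T\to\infty$.
3. $k>n\ge2$ and the frequencies are nonsingular, for almost every $C$, with $\delta=T^{-1/(n-1)}$ along a sequence $T\to\infty$.

*Proof:* *Case 1.* Choose $U$ on which $\Phi$ is bi-Lipschitz. If $c$ is small, (3) forces $|s-t|\lesssim\delta$ for every pair in (14).

*Case 2.* Choose a point $\vartheta_0$ and a component, say $\Phi_1$, with $\partial_\Omega\Phi_1(\vartheta_0)\ne0$. Write nearby points as $\vartheta_0+v+s\Omega$ with $v\perp\Omega$, and replace the coordinate $s$ by $y=\Phi_1-\Phi_1(\vartheta_0)$. In this analytic chart the flow lines are $v=\text{const}$, and

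$$\Phi-\Phi(\vartheta_0)=(y,h(v,y)).$$

For a nonzero direction $\bar v\perp\Omega$, the function $y\mapsto\partial_{\bar v}h(0,y)$ is not identically zero. Otherwise $\partial_{\bar v}\Phi\wedge\partial_\Omega\Phi$ would vanish on a flow segment. It would then vanish on the whole flow line by analyticity, and on the torus by density, contrary to Lemma 4. Therefore, for some $m\ge1$, the linear map

$$\bar v\mapsto\big(\partial_y^j\partial_{\bar v}h(0,0)\big)_{0\le j\le m}$$

is injective. Let $U$ be a sufficiently small box in the chart. By continuity, for any $v\ne v'$ in the box there are $j\le m$ and a component $g$ of $h(v,\cdot)-h(v',\cdot)$ such that

$$|g^{(j)}(y)|\gtrsim\|v-v'\|\quad\text{for all }y\text{ in the box}. \tag{16}$$

By (4), choose $T\to\infty$ with $\rho(T)\gtrsim1/T$. During $[T,3T/2]$ the orbit meets $U$ in $O(T)$ arcs, on which $|\dot y|\asymp1$. Applying (3) at their points $y=0$, after extending the end arcs if necessary, shows that distinct arcs have $\|v-v'\|\gtrsim1/T$.

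Pairs of times on the same arc contribute $O(T\delta)$ to (14) in total. For two distinct arcs, a pair in (14) satisfies $|y(s)-y(t)|\le2\delta$ and $|g(y(t))|\lesssim\delta$. The sublevel estimate [18] states that if $|g^{(j)}|\ge b>0$ on an interval, with $j\ge1$, then $\{|g|\le\varepsilon\}$ has measure at most $c_j(\varepsilon/b)^{1/j}$ there. By (16), two distinct arcs thus contribute

$$O\big(\delta(T\delta)^{1/m}\big)=O(\delta/T).$$

If $j=0$, they contribute nothing for large $T$. Summing over the $O(T^2)$ pairs of arcs proves (14).

*Case 3.* We use the averaging argument behind projection theorems [19]. Take $U=\mathbb T^k$ and a sequence with $\rho=\rho(T)\gtrsim T^{-1/(k-1)}$. For fixed $t\in[T,3T/2]$,

$$\mathrm{meas}\{s\in[T,\tfrac32T]:\|w(s)-w(t)\|\le\varepsilon\}\lesssim\varepsilon+T\varepsilon^k.$$

If $\varepsilon$ is below a small multiple of $\rho$, this follows directly from (3). Otherwise, (3) and packing in the $k$-dimensional torus show that a $\rho$-separated set of such times has $O((\varepsilon/\rho)^k)$ elements. The measure is then $O(\varepsilon^k\rho^{1-k})=O(T\varepsilon^k)$.

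Let $C$ have independent standard Gaussian entries. Then $\Pr(\|Cz\|\le2N\delta)\lesssim\min\{1,(\delta/\|z\|)^n\}$. Summing over the scales $\varepsilon=2^j\delta\lesssim1$, $j\ge0$, bounds the expected measure in (14) by a constant times

$$T\sum_\varepsilon(\varepsilon+T\varepsilon^k)(\delta/\varepsilon)^n\lesssim T(\delta+T\delta^n)=2T\delta,$$

where we used $k>n\ge2$. By Fatou's lemma, for almost every $C$, (14) holds along a subsequence. ∎

### D. Optimal Rates

**Theorem 3.** Consider the agents (2) on a strongly connected, weight-balanced digraph with $N\ge2$, with attainability as in Definition 1.

1. An exponential rate is attainable if and only if $q\le1$.
2. If $q\ge2$, then $t^{-1/(q-1)}$ is attainable, and $t^{-B}$ is not attainable for some finite $B$. Moreover, no rate that is $O(t^{-b})$ for every $b$ is attainable, even when the costs are restricted to be $C^\infty$.
3. If $q=k\ge2$ and $\beta>0$, then $t^{-\beta}$ is attainable if and only if $\rho(T)=O(T^{-\beta})$. If the frequencies are also nonsingular, no rate $o(t^{-1/(k-1)})$ is attainable.
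4. Fix $S$ and the $w_i(0)$, with $n,k\ge2$ and nonsingular frequencies. For almost every $C\in\mathbb R^{n\times p}$, the rate
$$r^*(t)=t^{-1/(\min\{n,k\}-1)}$$
is attainable, and no rate $o(r^*(t))$ is attainable.

Algorithm 1 attains every rate asserted to be attainable, under any known delay bound.

*Proof:* Algorithm 1 can be run with every message used only $\tau$ time units after it is sent, and its probes have bounded speed. Thus $E(t)=O(t)$. All positive assertions follow from Theorem 1 and $q\le\min\{n,k\}$.

If $q\ge2$, Lemma 3 and case 2 of Lemma 5 exclude $t^{-m-2}$. They also exclude every superpolynomial rate on $C^\infty$ costs. This proves assertions 1 and 2.

If $q=k\ge2$, Lemma 3 and case 1 of Lemma 5 exclude every rate $r$ with $\limsup\rho(T)/r(T)=\infty$. This proves assertion 3.

For assertion 4, the pair $(C,S)$ is observable for almost every $C$, because the eigenvalues of $S$ are simple. If $k\le n$, almost every $C$ is injective on a given tangent space of $\iota(\mathbb T^k)$. Then $q=k$, and assertion 3 applies. If $k>n$, apply Lemma 3 and case 3 of Lemma 5. ∎

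**Remark 1.** The case $q\le1$ includes all periodic resources and all scalar resources. When $q=k\ge2$, the supremum of the attainable exponents is the uniform exponent of simultaneous approximation of $(\Omega_2/\Omega_1,\dots,\Omega_k/\Omega_1)$. It lies in $[1/(k-1),1]$. If, in addition, $w(0)$ has a nonzero component in every eigenspace of $S$, then $\|e^{Sh}-I\|\asymp\|w(h)-w(0)\|$. In that case Algorithm 2, which measures gradients only at the actual allocations, also attains every attainable power rate.

**Remark 2.** The restriction on communication is essential. With instantaneous continuous links, consider $\dot x=\dot d-e^t\mathbf L\nabla f(x)$, started from a feasible point. The proof of Lemma 1 gives $\frac{d}{dt}W^2\le-\mu\hat\lambda_2e^tW^2+O(W)$. Hence the error is $O(e^{-t})$ and the speed is bounded, for every $q$. When $q\ge2$, Theorem 3 shows that any positive delay makes this impossible for every algorithm in our class.

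## IV. CONCLUSIONS

We have studied the allocation of resources generated by a disturbance exosystem, for deterministic algorithms with bounded-speed gradient measurement and delayed or bounded-frequency communication. Exact convergence is always possible on strongly connected, weight-balanced digraphs. It can be exponential precisely when the resource trajectory fills a set of dimension at most one. Otherwise only polynomial rates are attainable, and the optimal rate has been found for almost all exosystems. The algorithms require an exact exosystem model, noise-free measurements and unrestricted memory. For exceptional exosystems with $2\le q<k$, we have proved polynomial upper and lower bounds, but the exact exponent remains open.
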